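# Transfer from Arbitrary Families of MDPs: Realizability Suffices Exactly When the Average MDPs Are Covered

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sample transfer in reinforcement learning (RL) contain two errors that more data do not remove: the bias of the source tasks and the inherent Bellman error of the function space. We determine when knowledge of the sources removes both. This knowledge may be any family of possible dynamics, and the function class only has to contain the optimal value function. We give an algorithm whose error depends on how well the target samples cover the *average MDPs* of the family. For every family with a common noise component, no guarantee independent of the number of states is better, up to a factor depending only on the noise level. As an application, suppose that a covered mixture of the sources is within Rényi divergence $\kappa$, of order $s$, of the target. The optimal rate over covered targets then has exponent $\min\{1/2,\ 1-1/s,\ \log(1/\gamma)/\kappa\}$.

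## 1 Introduction

A theory of transfer should say when other tasks make a target easier to solve, and how to exploit them without being harmed when they are misleading. Lazaric and Restelli [1] studied these questions for fitted Q-iteration. They showed that pooling samples amounts to solving an *average MDP*, whose rewards and transitions are mixtures of those of the sources. Their bound contains the distance from this MDP to the target, as well as the inherent Bellman error of single-task fitted iteration [2]. Later methods learn the mixture online [3, 4], reweight source samples [5], or estimate a correction to the sources [6, 7]. They need the target, or its difference from the sources, to be simple enough to estimate.

The inherent Bellman error is a real obstacle. As Chen and Jiang conjectured [8], a class containing $Q^*$ (*realizability*) and data covering every policy (*concentrability*) do not suffice for batch RL on large state spaces [9]. A stronger coverage condition, pushforward concentrability, does suffice [10]. For policy evaluation, Jia et al. [11] explain both results, up to polynomial factors, through an aggregation of the states induced by the function class. Liu et al. [12] test value functions with a finite list of simulators that contains the true one. None of these results says what an arbitrary piece of knowledge about the dynamics is worth.

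We show that average MDPs answer this question. The contributions are the following.

- *Algorithmic contribution.* Average-Test Transfer (ATT) uses the sources only to choose tests of the target's Bellman equation. Its error does not depend on the number of states, on the size of the family of possible dynamics, or on the inherent Bellman error. Trying $J$ families, of which all but one may be wrong, adds $\log J$ to the complexity term.
- *Theoretical contribution.* For every noisy family, sampling distribution and sample size, the minimax error under realizability is given by the coverage of the average MDPs. The upper and lower bounds differ by a factor $800/\beta$, where $\beta$ is the noise level.
- *Rates.* Under concentrability $C$ alone, the optimal exponent is $(1+o(1))\log(1/\gamma)/\log C$ as $C$ grows. A source at divergence $\kappa$ replaces $\log C$ by $\kappa$. For the $\chi^2$ divergence, the exponent $1/2$ is attainable for all covered targets exactly when $\gamma^2(1+\chi^2)\le1$.

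Several ingredients come from earlier work. Testing between convex hulls is due to Le Cam and Birgé [13, 14], and describing minimax risks by a modulus is due to Donoho and Liu [15]. Convex hulls of models also govern adversarial decision making [16]. Weighted Bellman residuals are used in [17, 18], and pairwise comparisons of value functions in [10, 12]. Hiding information in states that are never sampled twice is the device of [9, 11].

Section 2 defines the problem, and Section 3 describes and analyzes ATT. Section 4 gives the characterization, Section 5 derives the rates, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

**Notation for MDPs.** The state space $\mathcal X$ and the action space $\mathcal A$ are finite, and no bound depends on $|\mathcal X|$. A task gives the law of a reward $R$ and a next state $Y$ at each pair $z=(x,a)$. The reward may be random and may depend on $Y$. We write $P$ for the transition kernel and $\gamma\in(0,1)$ for the discount factor. For a function $f$ on pairs, let
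$$V_f(x)=\max_a f(x,a),\qquad (\mathcal Tf)(z)=\mathbb E[R\mid z]+\gamma (PV_f)(z),\qquad e_f=f-\mathcal Tf .$$
The fixed point of $\mathcal T$ is $Q^*$.

**Notation for function spaces.** The candidate solutions form a finite class $\mathcal F$ with $|\mathcal F|\ge2$. An infinite class may be replaced by a net. Rewards, $Q^*$ and all candidates take values in $[-1,1]$, which dividing by $V_{\max}$ ensures.

As in [1], the sampling distribution $\mu$ is the product of a state distribution $\mu_{\mathcal X}$ and the uniform distribution on actions. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$. For an evaluation distribution $\nu$ on states, let
$$\operatorname{err}(f,g)=\sum_x\nu(x)\max_a|f(x,a)-g(x,a)| .$$
The approximation error is $\varepsilon_{\mathcal F}=\min_{f\in\mathcal F}\|e_f\|$. It is zero when $Q^*\in\mathcal F$.

A kernel has *concentrability* $C$ if $\nu P_{\pi_1}\cdots P_{\pi_t}\le C\mu_{\mathcal X}$ for all $t\ge0$ and all policies $\pi_1,\dots,\pi_t$. The greedy policy $\pi_f$ satisfies $V^*(x)-Q^*(x,\pi_f(x))\le2\max_a|f-Q^*|(x,a)$. If $\nu=\mu_{\mathcal X}$ and the target has concentrability $C$, summing along a trajectory gives
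$$\nu(V^*-V^{\pi_f})\le \frac{2C}{1-\gamma}\operatorname{err}(f,Q^*).\tag{1}$$

**Problem setup.** The learner receives $n$ independent target samples $(Z_i,R_i,Y_i)$ with $Z_i\sim\mu$, and cannot query the target. It knows $\mu$ and the source kernels, so only target samples are counted.

What the sources say about the target is described by a *family* $\mathcal K$, which is any nonempty closed set of kernels. Examples are the sources themselves, their state-dependent mixtures, and all kernels near a simulator. The *average kernels* of $\mathcal K$ are the finite mixtures $P_\lambda=\sum_m\lambda_mP_m$ with $P_m\in\mathcal K$. They form a compact convex set $\overline{\mathcal K}$.

**Definition 1 (Coverage modulus).** For a kernel $P$ and a family $\mathcal K$, let
$$\omega_P(\varepsilon)=\sup\big\{\nu(V_u):\ 0\le u\le1,\ \|(u-\gamma PV_u)_+\|\le\varepsilon\big\},\qquad \omega_{\mathcal K}(\varepsilon)=\sup_{\bar P\in\overline{\mathcal K}}\omega_{\bar P}(\varepsilon).$$

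Thus $\omega_P(\varepsilon)$ is the largest value that a reward of size $\varepsilon$ under $\mu$ can produce, with values capped at one. To see that it measures coverage, let $\operatorname{reach}_P(\delta)$ be the largest value of $\mathbb E[\gamma^{T_S}]$ over policies and over sets $S$ of pairs with $\mu(S)\le\delta$. Here $T_S$ is the first time that a trajectory started from $\nu$ visits $S$.

**Lemma 1.** *The function $\omega_P$ is nondecreasing, $\omega_P(\varepsilon)\ge\min\{\varepsilon,1\}$, and $\omega_P(c\varepsilon)\le c\,\omega_P(\varepsilon)$ for $c\ge1$. For every $t>0$,*
$$\operatorname{reach}_P(\varepsilon^2)\le\omega_P(\varepsilon)\le\operatorname{reach}_P(\varepsilon^2/t^2)+\frac t{1-\gamma}.$$
*If $P$ has concentrability $C$, then $\omega_P(\varepsilon)\le\sqrt{C|\mathcal A|}\,\varepsilon/(1-\gamma)$.*

## 3 Average-Test Transfer Algorithm

For any weight function $w$, the optimal value function satisfies $\langle w,e_{Q^*}\rangle=0$, and target samples can check this identity. The difficulty is to find weights that expose the wrong candidates. For two candidates we have
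$$e_f-e_g=f-g-\gamma P(V_f-V_g),$$
which does not involve the rewards. If $P\in\overline{\mathcal K}$, this difference lies in the known convex set
$$S_{\mathcal K}(f,g)=\big\{f-g-\gamma\bar P(V_f-V_g):\ \bar P\in\overline{\mathcal K}\big\}.$$
ATT uses the point of this set closest to the origin as its weight.

> **Input:** class $\mathcal F$, families $\mathcal K_1,\dots,\mathcal K_J$, and $n$ target samples.
>
> 1. Set $\rho=\sqrt{\log(2J|\mathcal F|^3)/n}$.
> 2. For each $j$ and each $f,g\in\mathcal F$, take $\psi\in S_{\mathcal K_j}(f,g)$ of least norm. Add $w=\psi/(\|\psi\|+\rho)$ to the set $\mathcal W$.
> 3. Return
> $$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{w\in\mathcal W}\Big|\frac1n\sum_{i=1}^n w(Z_i)\big(f(Z_i)-R_i-\gamma V_f(Y_i)\big)\Big|.$$
>
> *Figure 1: Average-Test Transfer (ATT).*

### 3.1 Finite-Sample Analysis of the Tests

The input families need not be correct. For any family $\mathcal K$, define the *transfer error*
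$$\mathcal E(\mathcal K)=\max_{f,g\in\mathcal F}\ \min_{j\le J}\ d_{\mathrm H}\big(S_{\mathcal K}(f,g),S_{\mathcal K_j}(f,g)\big),$$
where $d_{\mathrm H}$ is the Hausdorff distance in $L_2(\mu)$. It is zero when $\mathcal K$ is one of the inputs. Let $f^\circ\in\mathcal F$ attain $\varepsilon_{\mathcal F}$.

**Lemma 2.** *There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le13\rho$ and the following property. For every family $\mathcal K$ with $P\in\overline{\mathcal K}$, some $\bar P\in\overline{\mathcal K}$ satisfies*
$$\big\|\hat f-f^\circ-\gamma\bar P(V_{\hat f}-V_{f^\circ})\big\|\le2\big(\varepsilon_{\mathcal F}+\mathcal E(\mathcal K)+\rho+\Delta\big).$$

### 3.2 Propagation through the Average MDPs

By Lemma 2, the error of ATT propagates along an average kernel, which need not be the target kernel.

**Theorem 1.** *For every family $\mathcal K$ with $P\in\overline{\mathcal K}$, ATT satisfies*
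$$\mathbb E\operatorname{err}(\hat f,Q^*)\le30\ \omega_{\mathcal K}\Big(\varepsilon_{\mathcal F}+\mathcal E(\mathcal K)+\sqrt{\log(2J|\mathcal F|^3)/n}\Big).$$

**Remark 1 (Analysis of the bound).** Suppose that $Q^*\in\mathcal F$, that an input family contains $P$, and that its average kernels have concentrability $C$. The error is then
$$O\Big(\frac1{1-\gamma}\sqrt{\frac{C|\mathcal A|\log(J|\mathcal F|)}n}\Big).$$
The family may be far too large for $P$ to be estimated, and the source rewards may be unrelated to those of the target.

**Remark 2 (Negative transfer).** A wrong family only adds identities that $Q^*$ still satisfies. Let $\mathcal K_1$ describe what is known without any source. ATT keeps the guarantee for $\mathcal K_1$, up to the term $\log J$, whatever the other families are.

**Remark 3 (Comparison with sample transfer).** Take as inputs the singletons $\{P_\lambda\}$ for $\lambda$ in a grid, and let $\mathcal K=\{P\}$. Lemma 2 gives $\mathbb E\|e_{\hat f}\|\le3\varepsilon_{\mathcal F}+2\mathcal E+28\rho$. Moreover $\mathcal E\le2\min_\lambda\max_f\|(\mathcal T-\mathcal T_\lambda)f\|$, where $\mathcal T_\lambda$ is the Bellman operator of the average MDP. This recovers the transfer error of [1], without the inherent Bellman error. Enlarging the singletons to neighborhoods then removes the transfer error, as in Section 5.2. The price is that the number of target samples scales with $\log|\mathcal F|$, whereas in [1] source samples pay for the size of the function space.

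## 4 The Average MDPs Are the Only Obstacle

If the target is a member of $\mathcal K$, one might expect that only the members need to be covered. We show that this is false for any method whose guarantee does not depend on the number of states.

**Definition 2 (Replication).** Given $N$ tasks on $\mathcal X$, their *replica* is the task on $\mathcal X\times[N]$ that never changes the second coordinate and follows task $i$ on copy $i$. Both $\mu$ and $\nu$ are extended uniformly over the copies. We write $\mathcal K^N$ for the family of replica kernels whose copies all belong to $\mathcal K$.

Replication preserves concentrability, and it preserves pointwise closeness to a source when the source is replicated too. Define
$$\mathfrak R_{\mathcal K}(n,d)=\sup_N\ \sup_{|\mathcal F|\le2^d}\ \inf_{\hat f}\ \sup_{\substack{\text{tasks with kernel in }\mathcal K^N\\ \text{and }Q^*\in\mathcal F}}\mathbb E\operatorname{err}(\hat f,Q^*).$$
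Here $\mathcal F$ is a class on the replicated space. The infimum is over all estimators that know $\mathcal K,N,\mathcal F,\mu,\nu$.

We call $\mathcal K$ *$\beta$-noisy* if there is a kernel $\xi$ with $P\ge\beta\xi$ for all $P\in\mathcal K$. This holds, for example, if each task terminates with probability at least $\beta$ at every step.

**Theorem 2.** *Let $\mathcal K$ be any $\beta$-noisy family, with $\beta>0$. For all $\mu,\nu,\gamma$ and all integers $n,d\ge1$,*
$$\frac\beta8\ \omega_{\mathcal K}\big(\sqrt{d/n}\big)\ \le\ \mathfrak R_{\mathcal K}(n,d)\ \le\ 100\ \omega_{\mathcal K}\big(\sqrt{d/n}\big).$$
*The upper bound holds without the noise assumption. If the agent first chooses between a known payoff and starting the task, the lower bound also holds for the loss of the returned policy, with constant $\beta\gamma/16$.*

**Remark 1 (Relation to the random tasks design).** Draw the task of each copy independently with proportions $\lambda$. When $N\gg n^2$, with high probability no copy is sampled twice. The data then follow the random tasks design of [1] and appear to come from the average MDP. A trajectory, however, stays in one copy and follows one task. The learner therefore has to reason about the average MDP even though the agent never acts in it.

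**Remark 2 (Why concentrability fails).** Concentrability is not preserved by averaging. Take states $0,1,2$ and a sink, with $\nu=\delta_0$ and $\mu_{\mathcal X}$ uniform on $0$, $1$ and the sink. In the first task, $0$ moves to $1$ with probability $1/2$. In the second, $1$ moves to $2$ with probability $1/2$. All other transitions lead to the sink. Both tasks have concentrability $3$, but their average reaches the unsampled state $2$ with probability $1/16$. Hence $\mathfrak R_{\mathcal K}(n,1)\ge\gamma^2/256$ for every $n$. This is the qualitative conclusion of [9], here with rewards that depend on the next state.

**Remark 3 (Why pushforward concentrability works).** The condition $P(\cdot|z)\le C\mu_{\mathcal X}$ of [10] is convex in $P$. If also $\nu\le C\mu_{\mathcal X}$, every average kernel has concentrability $C$, and Theorem 1 applies with rate $n^{-1/2}$.

Some noise is needed in Theorem 2. With deterministic transitions, the squared temporal difference estimates $\|e_f\|^2$ up to an additive constant, so coverage of the target is enough. Average MDPs still give a characterization in that case, and also when something is known about the rewards.

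Let $\mathfrak M$ be any set of tasks with solutions in $\mathcal F$ and rewards in a fixed finite set. Let $\mathcal D_f$ be the set of laws of one sample $(Z,R,Y)$ from averages of those tasks whose solution is $f$. Discard candidates for which $\mathcal D_f$ is empty. With the Hellinger distance $h(p,q)^2=1-\sum\sqrt{pq}$, define
$$\Omega(\varepsilon)=\max\Big\{\operatorname{err}(f,g):\ \inf_{p\in\mathcal D_f,\ q\in\mathcal D_g}h(p,q)\le\varepsilon\Big\}.$$

**Theorem 3.** *Let $\mathfrak R_{\mathfrak M}(n)$ be the supremum over $N$ of the minimax error on replicas of $N$ tasks of $\mathfrak M$ that share a solution. For every $\delta\in(0,1)$,*
$$\tfrac14\,\Omega\big(1/(4\sqrt n)\big)\ \le\ \mathfrak R_{\mathfrak M}(n)\ \le\ \Omega\big(\sqrt{\log(|\mathcal F|/\delta)/n}\big)+2\delta .$$

## 5 How Accurate Must the Sources Be?

Theorem 2 reduces minimax questions to questions about reachability in average MDPs. We now solve two of them. Throughout this section, $\nu=\mu_{\mathcal X}$, $Q^*\in\mathcal F$ and $n\ge2$. The data are thus drawn from the initial distribution, and the lower bounds do not rely on sampling unreachable states.

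### 5.1 Single-Task Learning

**Theorem 4.** *Suppose that the target is known only to have concentrability $C>1$.*

*(i) ATT attains expected error at most $c\,(\log n)\,(\log|\mathcal F|/n)^{\alpha_0}$, where $c$ depends on $\gamma,C,|\mathcal A|$ and*
$$\alpha_0=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log C}\Big\}.$$

*(ii) Let $r\ge2$ be an integer with $C\ge2r$. For every $n$ there is such a problem, with $|\mathcal F|=2$, whose minimax error is at least $c'n^{-\alpha_1}$. Here $c'>0$ depends on $\gamma$ and $r$, and*
$$\alpha_1=\frac{r+1}{r-1}\cdot\frac{\log(1/\gamma)}{\log(C/r)} .$$

With $r=\lceil\log C\rceil$, the ratio $\alpha_1/\alpha_0$ tends to one as $C\to\infty$. Single-task learning is therefore consistent, but its exponent is only about $(1-\gamma)/\log C$ when $\gamma$ is near one.

### 5.2 Learning with Sources

For $s>1$, the Rényi divergence is $D_s(p\|q)=\frac1{s-1}\log\sum_yp(y)^sq(y)^{1-s}$. In particular, $D_2=\log(1+\chi^2)$. Let $P_1,\dots,P_M$ be the source kernels.

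**Assumption 1.** For some proportions $\lambda$ and some $\kappa>0$, we have $D_s\big(P(\cdot|z)\,\|\,P_\lambda(\cdot|z)\big)\le\kappa$ for all $z$. Both $P$ and $P_\lambda$ have concentrability $C$.

**Theorem 5.** *Let*
$$\alpha=\min\Big\{\frac12,\ 1-\frac1s,\ \frac{\log(1/\gamma)}{\kappa}\Big\}.$$

*(i) Under Assumption 1, and without knowing $\lambda$, $\kappa$ or $C$, ATT attains*
$$\mathbb E\operatorname{err}(\hat f,Q^*)\le c\,(\log n)^2\Big(\frac{\log|\mathcal F|+M\log(Mn)}n\Big)^{\alpha},$$
*where $c$ depends on $\gamma,\kappa,C,|\mathcal A|$.*

*(ii) For every $\alpha'>\alpha$ there are constants $C$ and $c'>0$ with the following property. For every $n$, some problem satisfying Assumption 1, with one source and $|\mathcal F|=2$, has minimax error at least $c'n^{-\alpha'}$.*

**Remark 1 (The threshold).** For $s=2$, the exponent is $1/2$ exactly when $\gamma^2(1+\chi^2)\le1$. When $\gamma$ is near one, this permits relative errors of about $\sqrt{2(1-\gamma)}$ in the transition probabilities. The permitted error depends neither on $C$ nor on the desired accuracy. Pooling samples from such a source leaves a bias in general, whereas ATT converges to $Q^*$.

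**Remark 2 (Comparison with single-task learning).** The single-task exponent vanishes as $C$ grows, while $\alpha$ does not change. If the family of Theorem 4 is added to its input, ATT attains the larger of the two exponents. The constant $C$ in (ii) depends on $\alpha'$, so $\alpha$ is the best exponent that is valid for every $C$.

**Remark 3 (Policies).** The same conclusions hold for the loss of the learned policy. The upper bounds follow from (1). The lower bounds hold with $3C$ in place of $C$ (Appendix D.4).

## 6 Conclusions

For noisy dynamics on large state spaces, realizability suffices exactly when the data cover the averages of the tasks that the learner cannot rule out. Sources help by shrinking this set. One algorithm attains the resulting error and tolerates misleading sources. Three questions remain open.

- *Computation.* ATT enumerates $\mathcal F$ and projects onto sets that may be complicated. We have not shown that it can be implemented efficiently.
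- *Limited source samples.* We assumed that $\mu$ and the source kernels are known. The best tradeoff between source and target samples is not determined here.
- *Policy loss.* The constant-factor characterization concerns the estimation of $Q^*$. For policies, the bounds differ by the further factor in (1).

## Appendix A. Properties of the Modulus

*Proof of Lemma 1.* Monotonicity is clear, and the constant function $u=\min\{\varepsilon,1\}$ is feasible. If $u$ is feasible for $c\varepsilon$, then $u/c$ is feasible for $\varepsilon$. These three properties pass to $\omega_{\mathcal K}$.

Given $S$, let $u(z)=\sup_\pi\mathbb E[\gamma^{T_S}\mid Z_0=z]$. Then $u=1$ on $S$ and $u=\gamma PV_u$ elsewhere. Its residual has norm at most $\sqrt{\mu(S)}$, which proves the lower bound on $\omega_P$.

Now let $u$ be feasible and put $b=(u-\gamma PV_u)_+$, so that $0\le b\le1$. Let $Z_0,Z_1,\dots$ be the trajectory of the greedy policy for $u$, started from $\nu$. Since $u\le b+\gamma PV_u$, every stopping time $T$ satisfies
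$$\nu(V_u)\le\mathbb E\Big[\sum_{k<T}\gamma^kb(Z_k)+\gamma^T\Big].\tag{2}$$
For the upper bound, take $T=T_S$ with $S=\{b>t\}$, and note that $\mu(S)\le\varepsilon^2/t^2$. For the last claim, take $T=\infty$ and use $\mathbb E\,b(Z_k)^2\le C|\mathcal A|\varepsilon^2$. ∎

## Appendix B. Analysis of ATT

### B.1 Proof of Lemma 2

Let $\Delta$ be the largest deviation, over $w\in\mathcal W$ and $f\in\mathcal F$, between the empirical average in Figure 1 and its mean $\langle w,e_f\rangle$.

We use Bernstein's maximal inequality [19, Chapter 2]. Consider $K$ averages, each of $n$ independent centered variables bounded by $B$ and of variance at most $v$. Their largest absolute value has expectation at most
$$\sqrt{2v\log(2K)/n}+B\log(2K)/(3n).$$
Here $|\psi|\le4$, so $|w|\le4/\rho$. Also $\|w\|\le1$, and the temporal difference is bounded by $3$. We may take $v=9$, $B=24/\rho$ and $K=J|\mathcal F|^3$, which gives $\mathbb E\Delta\le(\sqrt{18}+8)\rho\le13\rho$.

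The empirical objective at $f^\circ$ is at most $\varepsilon_{\mathcal F}+\Delta$, so the same holds at $\hat f$. Every $w\in\mathcal W$ therefore satisfies
$$\langle w,e_{\hat f}-e_{f^\circ}\rangle\le2\varepsilon_{\mathcal F}+2\Delta.\tag{3}$$

Write $\mathcal E=\mathcal E(\mathcal K)$. Choose $j$ so that $S_j=S_{\mathcal K_j}(\hat f,f^\circ)$ is within Hausdorff distance $\mathcal E$ of $S=S_{\mathcal K}(\hat f,f^\circ)$. Let $\psi$ and $w$ be built from $S_j$. Since $S_j$ is convex and $\psi$ has least norm, $\langle\psi,\phi\rangle\ge\|\psi\|^2$ for all $\phi\in S_j$. The function $e_{\hat f}-e_{f^\circ}$ belongs to $S$, so it is within $\mathcal E$ of such a $\phi$. Thus
$$\langle w,e_{\hat f}-e_{f^\circ}\rangle\ge\frac{\|\psi\|^2}{\|\psi\|+\rho}-\mathcal E\ge\|\psi\|-\rho-\mathcal E .$$
Together with (3), this gives $\|\psi\|\le2\varepsilon_{\mathcal F}+2\Delta+\rho+\mathcal E$. Some element of $S$ is within $\mathcal E$ of $\psi$, and the claim follows. ∎

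### B.2 Proof of Theorem 1

Let $f,g$ take values in $[-1,1]$ and put $u=|f-g|/2$. Since $|V_f-V_g|\le2V_u$, any kernel $\bar P$ satisfies
$$u-\gamma\bar PV_u\le\tfrac12\big|f-g-\gamma\bar P(V_f-V_g)\big|.$$
Consequently,
$$\operatorname{err}(f,g)\le2\,\omega_{\bar P}\Big(\tfrac12\big\|f-g-\gamma\bar P(V_f-V_g)\big\|\Big).\tag{4}$$

Let $\varepsilon=\varepsilon_{\mathcal F}+\mathcal E(\mathcal K)+\rho$. Applying (4) to $f^\circ$ and $Q^*$ with kernel $P$ gives $\operatorname{err}(f^\circ,Q^*)\le2\omega_{\mathcal K}(\varepsilon)$. Applying it to $\hat f$ and $f^\circ$ with the kernel of Lemma 2 gives
$$\operatorname{err}(\hat f,f^\circ)\le2\omega_{\mathcal K}(\varepsilon+\Delta)\le2(1+\Delta/\varepsilon)\,\omega_{\mathcal K}(\varepsilon).$$
The right side has expectation at most $28\,\omega_{\mathcal K}(\varepsilon)$. The triangle inequality finishes the proof. ∎

## Appendix C. Analysis of the Minimax Error

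We use two elementary facts.

*Hiding.* Draw the tasks of the $N$ copies independently, each from a finitely supported distribution that may depend on the copy. Conditional on the sampled copies being distinct, the data have the same law as if every copy followed its average task. The two unconditional laws are therefore within $n^2/(2N)$ in total variation.

*Two points.* Suppose that two nonnegative losses satisfy $\ell_0+\ell_1\ge\Lambda$ for every output, and that two data laws are within $1/2$ in total variation. Integrating against the minimum of the two laws gives
$$\tfrac12(\mathbb E_0\ell_0+\mathbb E_1\ell_1)\ge\Lambda/4.\tag{5}$$

### C.1 Proof of Theorem 2

*Upper bound.* An average kernel of $\mathcal K^N$ is an average kernel of $\mathcal K$ on each copy. Let $u$ be feasible for it at level $\varepsilon$, and let $\varepsilon_i$ be the norm of its positive residual on copy $i$. Then $\frac1N\sum_i\varepsilon_i^2\le\varepsilon^2$, and Lemma 1 gives
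$$\nu(V_u)\le\frac1N\sum_i\omega_{\mathcal K}(\varepsilon_i)\le\frac1N\sum_i\Big(1+\frac{\varepsilon_i}\varepsilon\Big)\omega_{\mathcal K}(\varepsilon)\le2\,\omega_{\mathcal K}(\varepsilon).$$
Run ATT with the single family $\mathcal K^N$. Since $\rho^2\le(4\log2)\,d/n$, Theorem 1 gives the bound with constant $60\sqrt{4\log2}<100$.

*Lower bound.* Fix an average kernel $P_\lambda=\sum_m\lambda_mP_m$ and a function $0\le u\le1$ such that $b_0=(u-\gamma P_\lambda V_u)_+$ has norm at most $\sqrt{d/n}$. It suffices to prove $\mathfrak R_{\mathcal K}(n,d)\ge\beta\,\nu(V_u)/8$.

*Step 1: an exact value function.* Let $g$ be the fixed point of the monotone contraction $g\mapsto\min\{1,b_0+\gamma P_\lambda V_g\}$. This map sends $u$ to a function that is at least $u$, so $u\le g\le1$. The function
$$b=g-\gamma P_\lambda V_g=\min\{1-\gamma P_\lambda V_g,\ b_0\}$$
satisfies $0\le b\le b_0\le1$.

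*Step 2: two tasks for each kernel.* Put $\tau=\beta/2$ and $c_m=\gamma(P_\lambda-P_m)V_g$. Then $|c_m|\le1$ and $\sum_m\lambda_mc_m=0$. For $\sigma\in\{0,1\}$, let task $(m,\sigma)$ have kernel $P_m$ and rewards in $\{-1,1\}$ with
$$\mathbb E[R\mid z,y]=\sigma\tau\Big(b(z)+c_m(z)\frac{\xi(y|z)}{P_m(y|z)}\Big)$$
whenever $P_m(y|z)>0$. This is possible because the right side is at most $\tau(1+1/\beta)\le1$ in absolute value. The mean reward at $z$ is
$$\sigma\tau(b+c_m)=\sigma\tau(g-\gamma P_mV_g).$$
Hence task $(m,\sigma)$ has $Q^*=\sigma\tau g$ for every $m$.

In the $\lambda$-average of these tasks, the terms $c_m$ cancel:
$$\sum_m\lambda_mP_m(y|z)\,\mathbb E_{m,\sigma}[R\mid z,y]=\sigma\tau\,b(z)\,P_\lambda(y|z).$$
So the average task has kernel $P_\lambda$, and given $z$ its reward is independent of $Y$ with mean $\sigma\tau b(z)$.

*Step 3: replication.* Take $N\ge10n^2$ divisible by $d$, and split the copies into $d$ equal groups. Draw $(\sigma_1,\dots,\sigma_d)$ uniformly from $\{0,1\}^d$. Give each copy in group $k$ the task $(m,\sigma_k)$, with $m$ drawn independently from $\lambda$. Let $\mathcal F$ consist of the $2^d$ possible solutions.

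Consider two vectors $\sigma$ that differ only in coordinate $k$. If each copy follows its average task, the $\chi^2$ divergence of one sample under $\sigma_k=1$ from one sample under $\sigma_k=0$ is $\tau^2\|b\|^2/d\le1/(4n)$. The Kullback–Leibler divergence of $n$ samples is then at most $1/4$. By Pinsker's inequality and hiding, the actual data laws are within $\sqrt{1/8}+1/10<1/2$.

The error of an estimate is the mean of its errors on the $d$ groups. On group $k$, its errors against $0$ and against $\tau g$ sum to at least $\tau\nu(V_g)$. Applying (5) to each coordinate shows that the expected error is at least $\tau\nu(V_g)/4\ge\beta\nu(V_u)/8$.

*Step 4: policies.* Give each group an entry state, and start the agent at a uniformly chosen entry state. One action pays $\gamma\tau\nu(V_g)/2$ and leads to a new absorbing state with zero reward. The other pays nothing and starts from $\nu$ in a uniform copy of the group. These transitions are known and reveal nothing about $\sigma$. The first action is optimal if $\sigma_k=0$ and the second if $\sigma_k=1$. A wrong choice costs at least $\gamma\tau\nu(V_g)/2$, so (5) gives an expected loss of at least $\beta\gamma\,\nu(V_u)/16$. ∎

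### C.2 Proof of Theorem 3

We use the following result of Le Cam and Birgé [13, 14]. If two convex sets of laws on a finite space are at Hellinger distance at least $\varepsilon$, there is a test on $n$ independent observations that errs with probability at most $e^{-n\varepsilon^2}$ under every law in either set.

*Upper bound.* Discard the copy indices. If the solution is $f$, the samples are then independent with a common law in $\mathcal D_f$. Let $\varepsilon^2=\log(|\mathcal F|/\delta)/n$, and test every pair of candidates whose sets are more than $\varepsilon$ apart. Return a candidate that loses no test, or any candidate if there is none. With probability at least $1-\delta$, the solution $f$ wins all its tests. The output is then $f$ or a candidate that was not tested against $f$, so its error is at most $\Omega(\varepsilon)$. Otherwise its error is at most $2$.

*Lower bound.* Let $f,g$ attain $\Omega(1/(4\sqrt n))$. Choose $p\in\mathcal D_f$ and $q\in\mathcal D_g$ with $h(p,q)\le1/(3\sqrt n)$. Their $n$-fold products are within $\sqrt{2n}\,h(p,q)\le\sqrt2/3$ in total variation. Draw the copies independently from the mixture that defines $p$, or from the one that defines $q$. By hiding, the data laws are within $1/2$ for large $N$. Apply (5) with $\Lambda=\operatorname{err}(f,g)$. ∎

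## Appendix D. Analysis of the Rates

### D.1 Upper bounds in Theorems 4 and 5

Let $K=\lceil\log n/\log(1/\gamma)\rceil$, so that $\gamma^K\le1/n\le\rho^2$. Suppose that, under every average kernel and every policy, each $0\le b\le1$ with $\|b\|\le\rho$ satisfies
$$\mathbb E\,b(Z_k)\le(e^{\kappa k}\Lambda)^\theta\qquad\text{for }k<K.\tag{6}$$
Put $\alpha=\min\{\theta,\log(1/\gamma)/\kappa\}$. We have $\min\{1,y^\theta\}\le y^\alpha$ for all $y\ge0$, and $\gamma e^{\kappa\alpha}\le1$. Hence $\gamma^k\,\mathbb E\,b(Z_k)\le\Lambda^\alpha$, and (2) with $T=K$ gives
$$\omega_{\mathcal K}(\rho)\le K\Lambda^\alpha+1/n.\tag{7}$$

*Theorem 4(i).* Run ATT with the family of all kernels of concentrability $C$. The one-step condition $\mu_{\mathcal X}P_\pi\le C\mu_{\mathcal X}$ is convex in $P$. Every average kernel therefore has $k$-step state distribution at most $C^k\mu_{\mathcal X}$. By Cauchy–Schwarz, (6) holds with $\theta=1/2$, $\kappa=\log C$ and $\Lambda=|\mathcal A|\rho^2$. The claim follows from (7) and Theorem 1.

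*Theorem 5(i).* Run ATT with the families
$$\mathcal K_{\lambda',\kappa'}=\big\{P':\ D_s\big(P'(\cdot|z)\,\|\,P_{\lambda'}(\cdot|z)\big)\le\kappa'\ \text{for all }z\big\}.$$
Here $\lambda'$ ranges over the normalized nonzero vectors in $\{0,\dots,nM\}^M$, and $\kappa'\in\{1/n,2/n,\dots,n\}$. These families are closed and convex, and $J\le(nM+1)^Mn^2$. By adjusting $c$, we may assume $n\ge\kappa+1$.

Take $\lambda'_m$ proportional to $\lceil nM\lambda_m\rceil$. Then $\lambda'\ge\lambda/(1+1/n)$, which has two consequences. First, $P\in\mathcal K_{\lambda',\kappa'}$ for some $\kappa'\le\kappa+2/n$ in the grid. Second, $P_{\lambda'}(\cdot|z)$ and $P_\lambda(\cdot|z)$ are within $1/n$ in total variation. Under any policy, it follows that
$$\mathbb E_{P_{\lambda'}}b(Z_k)^2\le C|\mathcal A|\rho^2+k/n\le(k+1)\,C|\mathcal A|\rho^2 .$$

Let $s'=\min\{s,2\}$ and $\theta=1-1/s'$, and recall that $D_{s'}\le D_s$. For $\bar P\in\mathcal K_{\lambda',\kappa'}$, let $W_k$ be the likelihood ratio of $k$ transitions under $\bar P$ against $P_{\lambda'}$. Conditioning one step at a time gives $\mathbb E_{P_{\lambda'}}W_k^{s'}\le e^{(s'-1)\kappa'k}$. By Hölder's inequality and $b^{1/\theta}\le b^2$,
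$$\mathbb E_{\bar P}\,b(Z_k)\le\big(e^{\kappa'k}\,\mathbb E_{P_{\lambda'}}b(Z_k)^2\big)^\theta .$$
Thus (6) holds with $\Lambda=e^{2K/n}KC|\mathcal A|\rho^2$. The ratio $K/n$ is bounded in terms of $\gamma$, so (7) and Theorem 1 give the claim. ∎

### D.2 Lower bound in Theorem 4

There is one action. The states are a sink and the pairs $(j,i)$, with level $j\in\{0,\dots,B\}$ and $i\in[r]$. Put $\eta=C/r\ge2$ and $B=\lceil\log n/\log\eta\rceil$. Give the sink mass $1/2$, and give $(j,i)$ mass proportional to $\eta^{-j}$. Then level $0$ has mass at least $1/4$, and level $B$ has mass at most $1/n$.

There are $r$ kernels. Each jumps to the sink with probability $\beta=1-\gamma^{1/r}$, and with probability one from level $B$ and from the sink. Otherwise, kernel $m$ keeps $(j,m)$ in place and moves $(j,i)$ to $(j+1,m)$ for $i\ne m$.

After one or more steps of kernel $m$, all mass outside the sink lies on states $(j,m)$. The mass on $(j,m)$ is at most $(1+(r-1)\eta)\,\mu(j,m)\le C\mu(j,m)$. The ratio at the sink is at most $2$. So each kernel, and each replica, has concentrability $C$.

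Consider the uniform average. At each step that is not a jump to the sink, the level increases with probability $1-1/r$ and otherwise stays fixed. Without jumps, the mean time to climb one level is $r/(r-1)$. By Jensen's inequality, the discounted probability of climbing one level is at least
$$(\gamma(1-\beta))^{r/(r-1)}=\gamma^{(r+1)/(r-1)}.$$
Lemma 1, with $S$ equal to level $B$, gives
$$\omega_{\mathcal K}(n^{-1/2})\ge\tfrac14\gamma^{B(r+1)/(r-1)}\ge\tfrac14\gamma^3n^{-\alpha_1}.$$
Theorem 2 with $d=1$ finishes the proof. ∎

### D.3 Lower bound in Theorem 5

If $\alpha=1/2$, use a one-state family, the bound $\omega(\varepsilon)\ge\min\{\varepsilon,1\}$, and Theorem 2. We may therefore assume $\alpha<1/2$.

*Parameters.* Choose $0<q<p\le1$ with
$$D_s\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\kappa,\qquad \frac{\log(1/(\gamma p))}{\log(1/q)}<\alpha'.\tag{8}$$
If $\alpha=\log(1/\gamma)/\kappa$, take $p=1$ and $q=e^{-\kappa}$. If $\alpha=1-1/s$, take $p=c_0q^{1-1/s}$, where $1+c_0^s=e^{(s-1)\kappa}$. For small $q$ we have $q<p<1$, and the sum defining $D_s$ is at most $c_0^s+1$. The ratio in (8) tends to $1-1/s$ as $q\to0$.

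Choose $r\ge2$ with $\log\frac r{r-1}\le\kappa$. Choose $k$ so that a uniform word of length $k$ over $[r]$ contains every letter with probability at least $1/2$. By (8), we can choose an integer $L\ge1$ with
$$\frac{\log8+k\log(1/\gamma)+L\log(1/(\gamma p))}{L\log(1/q)}\le\alpha'.\tag{9}$$
Put $\ell=k+L$, $\beta=1/\ell$ and $B=\lceil\log n/(L\log(1/q))\rceil$. Only $B$ depends on $n$.

*Kernels.* There is one action. The chain consists of $B$ blocks in series, then a goal state, which leads to an absorbing sink. Each block has two parts.

- The *lock* has one state for each word of length less than $k$, and is entered at the empty word. Each step appends a letter. When the $k$th letter is appended, the chain enters the ramp if the word contains every letter, and goes to the sink otherwise.
- The *ramp* is a path of $L$ states. Each step either advances or goes to the sink. The last advance enters the next block, or the goal.

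The source $P_0$ draws letters uniformly from $[r]$ and advances on ramps with probability $q$. For $m\in[r]$, the kernel $P_m$ draws letters uniformly from $[r]\setminus\{m\}$ and advances with probability $p$. In all these kernels, the next state is then replaced by the sink with probability $\beta$.

The family $\mathcal K=\{P_1,\dots,P_r\}$ is $\beta$-noisy. By (8), the choice of $r$ and data processing, $D_s(P_m(\cdot|z)\|P_0(\cdot|z))\le\kappa$ for all $m$ and $z$.

*Coverage of the source.* Let $x_0$ be the first state. For $x$ other than the sink, let $o(x)$ be the probability that the source visits $x$ when started from $x_0$. The total mass satisfies $1\le|o|\le\ell/(1-q)$. Give the sink mass $1/2$, and set $\mu(x)=o(x)/(2|o|)$ elsewhere. Outside the sink the chain is acyclic, so $oP_0\le o$ there. Hence the source has concentrability $2$.

*Coverage of the targets.* Kernel $P_m$ never writes the letter $m$, so it cannot pass a lock from the empty word. From any state, it is therefore absorbed within $2\ell$ steps. Also $P_m\le WP_0$ entrywise, where $W=\max\{p/q,\ r/(r-1)\}$. Thus $P_m$ has concentrability $C=2W^{2\ell}$, which does not depend on $n$. Every replica satisfies Assumption 1 with the replicated source.

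*The average kernel.* The uniform average of $P_1,\dots,P_r$ draws letters uniformly and advances with probability $p$. Since $(1-\beta)^\ell\ge1/4$, it crosses a block with probability at least $p^L/8$, and a crossing takes $\ell$ steps. The goal has mass at most $q^{LB}\le1/n$, and $\mu(x_0)\ge(1-q)/(2\ell)$. By Lemma 1 and (9),
$$\omega_{\mathcal K}(n^{-1/2})\ \ge\ \frac{1-q}{2\ell}\Big(\frac{\gamma^\ell p^L}8\Big)^B\ \ge\ \frac{1-q}{2\ell}\cdot\frac{\gamma^\ell p^L}8\cdot n^{-\alpha'}.$$
Theorem 2 with $d=1$ finishes the proof. ∎

### D.4 Lower bounds for policies

In each construction, duplicate the single action. Add the entry state and the new absorbing state of Step 4 in Appendix C.1, and give the source the same transitions there. For both sampling and evaluation, put mass $1/2$ on the entry state, $1/4$ on the new absorbing state, and $1/4$ on the old distribution.

At any time, the mass on an old state $x$ is at most $\frac34C\mu_{\mathcal X}(x)$, and the mass on the new absorbing state is at most $3/4$. So the concentrability is at most $3C$. Samples at the new states carry no information. Half of the initial mass is on the entry state, so the policy lower bound of Theorem 2 holds with its constant halved. ∎
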